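\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,enumerate,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matH}{\mathbf{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Mc}{M_{\mathrm{cvx}}}
\newcommand{\Mb}{M_{\mathrm{bool}}}
\newcommand{\Ma}{M_{\mathrm{any}}}
\newcommand{\Ms}{M_{\mathrm{sgn}}}

\title{Finding a Subset of Non-defective Items for Every Defective Set: A Threshold at One Half for Convex Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
A non-defective subset recovery algorithm must name $L$ out of $N$ items while avoiding the at most $K$ defective ones. We study the number of noiseless, non-adaptive tests needed when the algorithm must be correct for every defective set. Let $K\to\infty$, $N/K\to\infty$ and $L/N\to\alpha\in[0,1)$. Our main result concerns tests that report real linear combinations of the nonnegative loads of the items, and decoders that certify items through a convex relaxation of sparsity. We prove that the optimal number of tests, over all real test matrices, is
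$(\min\{1/(1-\alpha),\,2\}+o(1))K$.
Thus, up to half of the population, disjoint pools with yes/no outcomes are asymptotically optimal. Beyond one half, certifying a subset costs asymptotically as much as recovering all the loads. For boolean tests, we show that $(1/(1-\alpha)+o(1))K$ is optimal over all matrices and all decoders when $\alpha\le 2/3$. Finally, we show that the barrier at one half comes from convexity. With linear tests and rational loads, a polynomial-time algebraic decoder needs only $((3+\alpha)/2+o(1))K$ tests, and with unrestricted computation $(1+o(1))K$ tests are necessary and sufficient.
\end{abstract}

\section{Introduction}\label{sec:intro}

In group testing \cite{Dorfman,AJS}, a population of $N$ items contains at most $K$ defective ones, and information about them is gathered by testing pools of items. A boolean test reports whether its pool contains a defective item. Many instruments report more. Each defective item carries a positive \emph{load}, such as the power in an occupied frequency bin, and the reading is a weighted sum of the loads. We call this a \emph{linear} test. Sub-Nyquist sensing of a power spectrum is an example \cite{CohenEldar}. In both cases, a design is \emph{non-adaptive} if all the tests are fixed in advance.

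Often the defective items are of no interest in themselves. A cognitive radio, for instance, only needs enough bins that are certainly vacant. Sharma and Murthy \cite{SM13,SM15} formulated this as the problem of finding $L$ non-defective items, and asked how much is saved by solving it directly instead of first finding the defective set. In \cite{SM15}, they analyzed counting and linear programming (LP) decoders for noisy boolean tests with random pools. When $L$ is a fixed fraction of $N$, they obtained $O(K\log K)$ tests for a given defective set. They also considered \emph{uniform} recovery, in which one matrix must serve all defective sets, and they left deterministic designs as an open direction.

In this paper, we determine the saving for noiseless uniform recovery with convex decoders, including the leading constant, over all real test matrices. There are two elementary designs to compare. The first splits the population into $M$ disjoint pools. At most $K$ of them are positive, so about $K/(1-\alpha)$ tests clear a fraction $\alpha$ of the items. The second measures $2K+1$ moments of the loads, from which an LP recovers the loads exactly \cite{Fuchs,DT}. One might expect designs that lie between the two, and clear, say, $60\%$ of the items with $1.9K$ tests. We prove that, for large $K$, there are none.

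The closest earlier converse concerns exact recovery. Donoho and Tanner \cite{DT} related uniform LP recovery of nonnegative vectors to neighborly polytopes. By Radon's theorem, a $K$-neighborly polytope of dimension less than $2K$ is a simplex \cite[Ch.~7]{Grunbaum}. This produces $K$ columns whose face contains \emph{some} further column. To rule out subset recovery, we need a face that contains a prescribed \emph{fraction} of all the columns, and we cannot assume general position, since the disjoint design is highly degenerate. Relaxed notions of neighborliness that restrict the dimension of such faces are studied in \cite{Grunbaum,Bayer}; our question is about the number of columns in them.

For linear tests, the detection of zeros was studied by Yoo \emph{et al.} \cite{Yoo}, Zeinalkhani and Banihashemi \cite{ZB}, and G\"on\"ulta\c{s} \emph{et al.} \cite{Gonultas}. These works analyze particular detectors. For boolean tests, uniform subset recovery is a large-list form of the problem solved by selectors and list-decoding superimposed codes \cite{DGV,Cheraghchi,DVPS}, where the known upper and lower bounds do not agree in their leading constants. Sharp constants are known for a random defective set when the list of suspects has size $K^{1+o(1)}$ \cite{MS}, which is a different regime. We are not aware of an earlier sharp converse for uniformly finding a fixed fraction of the non-defective items in either model.

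Our contributions are as follows. All of them are for noiseless, non-adaptive tests and uniform recovery. Asymptotic statements refer to $K\to\infty$, $N/K\to\infty$ and $L/N\to\alpha\in[0,1)$.
\begin{itemize}
\item For linear tests and convex decoders, the optimal number of tests is $(\min\{1/(1-\alpha),2\}+o(1))K$ (Theorem~\ref{thm:cvx}). The converse rests on a quantitative form of Radon's obstruction (Proposition~\ref{prop:face}), which we prove with the help of a lemma of Seymour on largest circuits in matroids.
\item For boolean tests and arbitrary decoders, the optimal number of tests is $(1/(1-\alpha)+o(1))K$ when $\alpha\le2/3$ (Theorem~\ref{thm:bool}).
\item Non-convex decoders do strictly better with linear tests.
\begin{itemize}
\item For rational loads, a polynomial-time decoder uses $((3+\alpha)/2+o(1))K$ tests, which is fewer than any convex decoder when $\alpha>\sqrt2-1$ (Theorem~\ref{thm:list}).
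\item With unrestricted computation, the optimum is $(1+o(1))K$. For signed loads, we also find the exact optimum when $N$ is sufficiently large in terms of $K$ and $N-L$ (Theorem~\ref{thm:any}).
\end{itemize}
The two upper bounds in this item are applications of known results on list decoding \cite{GS,ST,BGM}.
\end{itemize}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:results} gives the algorithms and the theorems, Section~\ref{sec:disc} discusses them, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:concl} lists what remains open. Supporting lemmas are proved in the Appendix.

\noindent\textbf{Notation:} Matrices are in bold and vectors are underlined. The $j$th column of $\matA$ is $\ul a_j$, the $j$th entry of $\ul x$ is $\ul x(j)$, and $\supp(\ul x)$ is the set of its nonzero positions. A vector is $K$-sparse if its support has at most $K$ elements. We write $[N]=\{1,\dots,N\}$, and $\succcurlyeq$ is the entrywise order. A \emph{kernel vector} is a vector $\ul z$ with $\matA\ul z=\ul0$.

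\section{Signal Model}\label{sec:model}

Throughout, $K\ge1$ and $1\le L\le N-K$. The loads form an unknown $K$-sparse vector $\ul x\succcurlyeq\ul0$ in $\R^N$, and $\mc G=\supp(\ul x)$ is the defective set. With linear tests, the design is any matrix $\matA\in\R^{M\times N}$, and the readings are
\begin{equation}\label{eq:model}
\ul y=\matA\ul x .
\end{equation}
With boolean tests, $\matA$ has entries in $\{0,1\}$, and only $\supp(\matA\ul x)$ is observed. A scheme achieves \emph{uniform recovery} if, for every admissible $\ul x$, its decoder outputs $L$ items outside $\mc G$.

A \emph{convex decoder} is specified by a convex set $\mc R\subseteq\R^N$ that contains all nonnegative $K$-sparse vectors. The set may depend on $\matA$, $K$ and $L$, but not on $\ul y$. The decoder may output item $j$ only if $\ul x'(j)=0$ for every $\ul x'\in\mc R$ with $\matA\ul x'=\ul y$. We place no limit on the complexity of $\mc R$.

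The smallest number of tests that permits uniform recovery is denoted by $\Mc$ for linear tests with a convex decoder, by $\Ma$ for linear tests with any decoder, and by $\Mb$ for boolean tests with any decoder. We write $\Ms$ for the analogue of $\Ma$ in which the loads may have either sign. Clearly $\Ma\le\Ms$. By the \emph{sparse regime} we mean
\begin{equation}\label{eq:regime}
K\to\infty,\qquad N/K\to\infty,\qquad L/N\to\alpha\in[0,1).
\end{equation}

For $\mc G\subseteq[N]$, define its \emph{closure} by
\begin{equation}\label{eq:cl}
\cl(\mc G)=\mc G\cup\bigl\{j:\ \text{some kernel vector }\ul z\text{ has }\ul z(j)>0\text{ and }\ul z(i)\ge0\text{ for all }i\notin\mc G\bigr\}.
\end{equation}
Geometrically, $\cl(\mc G)$ lists the columns in the smallest face of the cone generated by $\ul a_1,\dots,\ul a_N$ that contains the columns in $\mc G$. The following standard facts are proved in Appendix~\ref{app:cl}.

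\begin{lemma}\label{lem:cl}
\begin{enumerate}[(a)]
\item Let $\ul x\succcurlyeq\ul0$ have support $\mc G$. Then $j\in\cl(\mc G)$ if and only if some $\ul x'\succcurlyeq\ul0$ with $\matA\ul x'=\matA\ul x$ has $\ul x'(j)>0$.
\item The map $\cl$ is monotone, and $\cl(\cl(\mc G))=\cl(\mc G)$. If $\ul a_j$ lies in the span of the columns in $\cl(\mc G)$, then $j\in\cl(\mc G)$.
\item A matrix permits uniform recovery with a convex decoder if and only if $|\cl(\mc G)|\le N-L$ whenever $|\mc G|\le K$.
\end{enumerate}
\end{lemma}

\section{Algorithms and Main Results}\label{sec:results}

\subsection{Convex Decoding}

The best convex decoder can be implemented with one LP, in the variables $\ul v,\ul w\in\R^N$ and $\tau\in\R$.

\begin{framed}
\noindent\textbf{CvxAl} (Convex certification):
\begin{itemize}
\item Maximize $\sum_j\ul w(j)$ subject to $\matA\ul v=\tau\ul y$, $\ \tau\ge1$, $\ \ul0\preccurlyeq\ul w\preccurlyeq\ul v$ and $\ul w\preccurlyeq\ul1$.
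\item Output any $L$ items with $\ul w(j)=0$.
\end{itemize}
\end{framed}

The optimal $\ul w$ is the indicator of $\cl(\mc G)$. Indeed, $\ul v/\tau$ is a nonnegative solution of \eqref{eq:model}, so it vanishes outside $\cl(\mc G)$ by Lemma~\ref{lem:cl}(a). Conversely, an average of nonnegative solutions is positive on all of $\cl(\mc G)$, and it can be scaled up. Our main theorem determines what this decoder achieves with the best possible matrix.

\begin{theorem}\label{thm:cvx}
(Uniform recovery with convex decoders) For all $N$, $K$ and $L$,
\begin{equation}\label{eq:cvx}
\min\Bigl\{2K,\ \frac{KN}{N-L+1}\Bigr\}-9K^{2/3}\ \le\ \Mc\ \le\ \min\Bigl\{2K+1,\ \Bigl\lceil\frac{N}{\lfloor (N-L)/K\rfloor}\Bigr\rceil\Bigr\}.
\end{equation}
In particular, $\Mc/K\to\min\{1/(1-\alpha),2\}$ in the sparse regime.
\end{theorem}

The next consequence needs no assumption on $N/K$.

\begin{corollary}\label{cor:half}
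If $L>N/2$, then every convex decoder needs at least $2K-9K^{2/3}$ linear tests for uniform recovery, whereas $2K+1$ tests suffice for an LP to recover $\ul x$ itself.
\end{corollary}

The lower bound comes from the following statement about arbitrary vector configurations.

\begin{proposition}\label{prop:face}
For every $\matA\in\R^{M\times N}$ with $M\ge1$ and every $\beta\in[1/2,1]$, there is a set $\mc G\subseteq[N]$ such that
\[
|\mc G|\le\beta M+2M^{2/3}\qquad\text{and}\qquad|\cl(\mc G)|\ge\beta N .
\]
\end{proposition}

Disjoint pools show that the term $\beta M$ cannot be reduced. The moment design shows that the statement is false for each fixed $\beta\in(0,1/2)$. Theorem~\ref{thm:cvx} and Proposition~\ref{prop:face} are proved in Section~\ref{sec:pfcvx}.

\subsection{Boolean Tests}

The second upper bound in \eqref{eq:cvx} uses only yes/no outcomes.

\begin{framed}
\noindent\textbf{PartAl} (Disjoint pools):
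\begin{itemize}
\item Partition the items into as few pools as possible, each of size at most $\lfloor(N-L)/K\rfloor$, and test each pool once.
\item Output any $L$ items from the negative pools.
\end{itemize}
\end{framed}

Among boolean schemes, \textbf{PartAl} remains optimal beyond one half.

\begin{theorem}\label{thm:bool}
(Uniform recovery with boolean tests) For all $N$, $K$ and $L$,
\[
\min\Bigl\{3K,\ \frac{KN}{N-L+1}\Bigr\}-13K^{2/3}\ \le\ \Mb\ \le\ \Bigl\lceil\frac{N}{\lfloor (N-L)/K\rfloor}\Bigr\rceil .
\]
In particular, $\Mb/K\to1/(1-\alpha)$ in the sparse regime when $\alpha\le2/3$.
\end{theorem}

The proof is in Section~\ref{sec:pfbool}.

\subsection{Non-convex Decoding}

With fewer than $2K$ tests, \eqref{eq:model} may have several $K$-sparse solutions. If there are only a few, we can list them and discard the union of their supports. For distinct nodes $t_1,\dots,t_n$, let $\matH$ be the $M\times n$ Vandermonde matrix with entries $t_j^{\,i}$, $0\le i<M$.

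\begin{lemma}\label{lem:list}
Let $M<n$, $\ell\ge1$ and $(\ell+1)K\le\ell M$. There are distinct positive integer nodes, each with $O(n\ell)$ bits, such that for every $\ul y\in\R^M$ the equation $\matH\ul u=\ul y$ has at most $\ell$ real $K$-sparse solutions.
\end{lemma}

This is a reformulation of a theorem of Brakensiek, Gopi and Makam \cite{BGM}, whose case $\ell=2$ is due to Shangguan and Tamo \cite{ST}. We derive it in Appendix~\ref{app:list}. For $N-L\ge2K$, put
\begin{equation}\label{eq:par}
b=\Bigl\lfloor\frac{N-L}{2K}\Bigr\rfloor,\qquad n=\Bigl\lceil\frac Nb\Bigr\rceil,\qquad M=\Bigl\lceil2K-\frac{K^2}{n}\Bigr\rceil .
\end{equation}

\begin{framed}
\noindent\textbf{ListAl} (List decoding of block sums):
\begin{itemize}
\item Partition the items into $n$ blocks of size at most $b$, and let $\ul u\in\R^n$ hold the total loads of the blocks. Measure $\ul y=\matH\ul u$, with nodes from Lemma~\ref{lem:list} for $\ell=2$.
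\item List all $K$-sparse solutions of $\matH\ul u'=\ul y$ with the Guruswami--Sudan algorithm.
\item Output any $L$ items from blocks on which every listed solution vanishes.
\end{itemize}
\end{framed}

\begin{theorem}\label{thm:list}
(Uniform recovery with \textbf{ListAl}) Let $N-L\ge2K$, and let the loads be nonnegative rationals. Then \textbf{ListAl} achieves uniform recovery with the number of tests in \eqref{eq:par}. Its decoding time is polynomial in $N$ and the bit length of $\ul y$. In the sparse regime, $M/K\to(3+\alpha)/2$.
\end{theorem}

If computation is not restricted, longer lists can be used.

\begin{theorem}\label{thm:any}
(Uniform recovery with arbitrary decoders) Let $\ell=\lfloor(N-L)/K\rfloor$.
\begin{enumerate}[(a)]
\item We have $K\le\Ma\le\Ms\le K+\lceil K/\ell\rceil$. In particular, $\Ma/K\to1$ in the sparse regime.
\item For all $S\ge K$ there is an $N_0(K,S)$ such that $\Ms=K+\lceil K/\ell\rceil$ whenever $N-L=S$ and $N\ge N_0(K,S)$.
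\end{enumerate}
\end{theorem}

These two theorems are proved in Sections~\ref{sec:pflist} and~\ref{sec:pfany}.

\section{Discussion on the Theoretical Guarantees}\label{sec:disc}

Table~\ref{tab:main} collects the results in the sparse regime.

\begin{table}[t]
\centering
\caption{Limiting number of tests per defective for noiseless uniform recovery in the regime \eqref{eq:regime}.}
\label{tab:main}
\begin{tabular}{|l|l|l|l|}\hline
Tests & Decoder & $M/K$ & Status\\ \hline
Boolean & any & $1/(1-\alpha)$ & optimal for $\alpha\le2/3$\\ \hline
Linear & convex & $\min\{1/(1-\alpha),\,2\}$ & optimal for all $\alpha$\\ \hline
Linear, rational loads & polynomial time & $\min\{1/(1-\alpha),\,(3+\alpha)/2\}$ & achievable\\ \hline
Linear & any & $1$ & optimal for all $\alpha$\\ \hline
\end{tabular}
\end{table}

\begin{enumerate}[(a)]
\item Direct versus indirect recovery: For convex decoders, the direct approach saves a factor $2(1-\alpha)$ over full recovery when $\alpha<1/2$. It saves nothing, to leading order, when $\alpha\ge1/2$.

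\item The value of analog readings: For $\alpha\le1/2$, arbitrary real weights and exact readings give a convex decoder no leading-order advantage over yes/no tests on disjoint pools. For $\alpha>1/2$, Theorem~\ref{thm:bool} gives $\liminf\Mb/K\ge\min\{1/(1-\alpha),3\}>2$. Analog readings therefore help a convex decoder exactly when $\alpha>1/2$.

\item Convexity versus computation: We have $(3+\alpha)/2<\min\{1/(1-\alpha),2\}$ for $\sqrt2-1<\alpha<1$. At $\alpha=1/2$, convex decoders need about $2K$ tests, \textbf{ListAl} uses about $1.75K$, and exhaustive search uses about $K$.

\item LPs with an objective: Suppose a decoder minimizes a fixed linear function $\ul c^T\ul x'$ over the nonnegative solutions of \eqref{eq:model}, and clears all the items that vanish at every minimizer. Suppose it always clears at least $L$ items and never errs. By complementary slackness, every nonnegative solution supported on the uncleared items is a minimizer, so $\ul x$ is one. The decoder thus coincides with \textbf{CvxAl} for $\matA$ with the row $\ul c^T$ appended, and it needs at least $\Mc-1$ tests.

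\item Bounded loads: The converse does not rely on a large dynamic range. If the nonzero loads lie in $[a_1,a_2]$ with $0<a_1<a_2$, then the convex hull of the admissible vectors is $\{\ul0\preccurlyeq\ul x\preccurlyeq a_2\ul1:\ \sum_j\ul x(j)\le Ka_2\}$. Near a vector whose nonzero loads equal $a_1$, this set agrees with the nonnegative orthant. The proof of Lemma~\ref{lem:cl}(a) uses only small perturbations, so the same lower bound holds.

\item Limitations: Theorem~\ref{thm:cvx} does not cover relaxations built from $\ul y$, or rules that rank items without certifying them. Our upper bounds assume noiseless tests, and the Vandermonde designs are poorly conditioned. The threshold $N_0$ in Theorem~\ref{thm:any}(b) is a Ramsey number.
\end{enumerate}

\section{Proofs of the Main Results}\label{sec:proofs}

We use basic matroid terminology \cite{Oxley}. Let $r(F)$ be the rank of the columns in $F\subseteq[N]$, and let $\mc M$ be the column matroid of $\matA$. The contraction $\mc M/F$ is the matroid of the columns outside $F$, taken modulo the span of the columns in $F$. A \emph{circuit} is a minimal dependent set. Two elements are in the same \emph{component} if they are equal or lie in a common circuit. A matroid is the direct sum of its components, so ranks add over components. Contraction and deletion never merge components, and never increase the size of a largest circuit.

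The following lemma is due to Seymour (see \cite{DOO}). Appendix~\ref{app:sey} gives a proof for the matroids that arise here.

\begin{lemma}\label{lem:sey}
Let $C$ be a largest circuit of a connected matroid $\mc N$ with at least two elements. Then every circuit of $\mc N/C$ has fewer than $|C|$ elements.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:face} and Theorem~\ref{thm:cvx}}\label{sec:pfcvx}

The idea is to spend about $\beta$ defectives per dimension. Making half of a circuit defective puts the whole circuit in the closure. This costs one half per dimension, plus a surcharge of one half per circuit. Lemma~\ref{lem:sey} shows that few circuits are needed to break the matroid into small components. Small components then behave like disjoint pools.

\subsubsection{Proof of Proposition~\ref{prop:face}}
Put $R=M^{2/3}\ge1$.

\emph{Step 1: Removing the large components.} We maintain a set $\mc G_0$, initially empty, together with $F=\cl(\mc G_0)$. By Lemma~\ref{lem:cl}(b), no column outside $F$ lies in the span of $F$. Hence every circuit of $\mc M/F$ has at least two elements, and every component has positive rank.

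While $\mc M/F$ has a component $Y$ of rank greater than $R$, perform the following \emph{round}. The component $Y$ has at least two elements, so it contains a circuit. Let $C$ be a largest circuit in $Y$. There is a kernel vector $\ul z$ whose support outside $F$ is exactly $C$. After changing the sign of $\ul z$ if necessary, the set
\[
C^-=\{j\in C:\ \ul z(j)<0\}
\]
has at most $|C|/2$ elements. Add $C^-$ to $\mc G_0$ and update $F$.

The vector $\ul z$ is nonnegative outside the union of the old $F$ and $C^-$, and it is positive on $C\setminus C^-$. By \eqref{eq:cl} and Lemma~\ref{lem:cl}(b), the new $F$ contains $C$. So $r(F)$ grows by at least $|C|-1\ge1$, and the process terminates. If it takes $s$ rounds, then at the end
\begin{equation}\label{eq:cost}
|\mc G_0|\ \le\ \sum_{\text{rounds}}\frac{|C|}2\ \le\ \frac{r(F)+s}{2}.
\end{equation}

\emph{Step 2: There are few rounds.} We claim that, for each $c$, at most $M/R$ rounds use a circuit of size $c$. List these rounds in order. Let $F_i$, $Y_i$ and $C_i$ be the set $F$, the component and the circuit at the start of the $i$th of them.

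Let $i<j$. Since $F_j\supseteq F_i\cup C_i$, the set $Y_i\setminus F_j$ is a union of components of $\mc M/F_j$. The matroid on it is obtained from the component $Y_i$ of $\mc M/F_i$ by contracting $C_i$ and possibly further elements. By Lemma~\ref{lem:sey}, it has no circuit of size $c$. The component $Y_j$ does have such a circuit, so $Y_j$ is disjoint from $Y_i$. Ranks add over the components of $\mc M/F_j$, and $Y_j$ has rank greater than $R$ there. Therefore
\[
r(F_j\cup Y_1\cup\dots\cup Y_j)\ >\ r(F_j\cup Y_1\cup\dots\cup Y_{j-1})+R .
\]
The sets $F_j$ increase with $j$, so by induction the left side exceeds $jR$. It is also at most $M$, and the claim follows.

There are at most $\sqrt R$ integers $c$ with $2\le c\le1+\sqrt R$. By the claim, they account for at most $M/\sqrt R$ rounds. Every other round raises $r(F)$ by more than $\sqrt R$, so there are at most $M/\sqrt R$ of those. Hence
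\begin{equation}\label{eq:rounds}
s\le 2M/\sqrt R=2M^{2/3}.
\end{equation}

\emph{Step 3: Choosing among the small components.} Let $X_1,\dots,X_m$ be the components of the final matroid $\mc M/F$, with ranks $r_1,\dots,r_m\in[1,R]$. Put $\rho=\sum_ir_i\le M-r(F)$. Order the components so that $|X_i|/r_i$ is non-increasing, and take the shortest initial segment of total rank at least $\beta\rho$. Its total rank is at most $\beta\rho+R$. By the ordering, it contains at least $\beta(N-|F|)$ columns.

Let $\mc G$ consist of $\mc G_0$ and a basis, in $\mc M/F$, of each component in this segment. By Lemma~\ref{lem:cl}(b), $\cl(\mc G)$ contains $F$ and all the chosen components. Thus
\[
|\cl(\mc G)|\ \ge\ |F|+\beta(N-|F|)\ \ge\ \beta N .
\]
Finally, \eqref{eq:cost}, \eqref{eq:rounds} and $\beta\ge1/2$ give
\[
|\mc G|\ \le\ \frac{r(F)}2+M^{2/3}+\beta\bigl(M-r(F)\bigr)+R\ \le\ \beta M+2M^{2/3}.
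\]
This proves the proposition.\hfill$\square$

\subsubsection{The upper bounds in Theorem~\ref{thm:cvx}}
With the pools of \textbf{PartAl}, a zero reading forces every nonnegative solution to vanish on that pool. Hence $|\cl(\mc G)|\le K\lfloor(N-L)/K\rfloor\le N-L$.

For the classical bound $2K+1$ \cite{Fuchs,DT}, take $\ul a_j=(1,j,\dots,j^{2K})^T$. The polynomial $p(t)=\prod_{i\in\mc G}(t-i)^2$ has degree at most $2K$. Any $\ul x'\succcurlyeq\ul0$ with $\matA\ul x'=\matA\ul x$ therefore satisfies
\[
\sum_jp(j)\,\ul x'(j)=\sum_jp(j)\,\ul x(j)=0,
\]
and so vanishes outside $\mc G$. Thus $\cl(\mc G)=\mc G$. The columns in $\mc G$ are independent, so in fact $\ul x'=\ul x$.

\subsubsection{The lower bound in Theorem~\ref{thm:cvx}}
Take an optimal matrix, with $1\le M=\Mc\le3K$. Apply Proposition~\ref{prop:face} with
\[
\beta=\max\Bigl\{\frac12,\ \frac{N-L+1}N\Bigr\}.
\]
The resulting set has $|\cl(\mc G)|>N-L$, so $|\mc G|>K$ by Lemma~\ref{lem:cl}(c). Hence $\beta M+2M^{2/3}>K$, and
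\[
M\ >\ K/\beta-4(3K)^{2/3}\ \ge\ K/\beta-9K^{2/3}.
\]
This is the lower bound in \eqref{eq:cvx}. If $L>N/2$, then every admissible closure has fewer than $N/2$ elements. The same argument then applies with $\beta=1/2$, and gives Corollary~\ref{cor:half}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:bool}}\label{sec:pfbool}

The upper bound is achieved by \textbf{PartAl}. For the converse, identify each item with the set of tests that contain it. Say that $\mc G$ \emph{hits} a test if some item of $\mc G$ is in that test, and that $\mc G$ \emph{covers} an item if it hits all the tests of that item.

\begin{proposition}\label{prop:cover}
For every $\matA\in\{0,1\}^{M\times N}$ with $M\ge1$ and every $\beta\in[1/3,1]$, some set of at most $\beta M+2M^{2/3}$ items covers at least $\beta N$ items.
\end{proposition}

\begin{proof}
Put $p=\beta+M^{-1/3}$, and ignore empty tests. If $p\ge1$, one item from each test suffices. Assume $p<1$. We construct a random set of expected size at most $pM$ that covers each item with probability at least $p$.

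\emph{Step 1: Reduction to a graph.} While some item lies in at least $1/p$ tests that are not yet hit, select it. This costs at most $p$ items per test hit. Afterwards, each item lies in at most two remaining tests, because $1/p<3$. Form a graph whose vertices are the remaining tests, with an edge for each pair that is the set of remaining tests of some item. Selecting an edge means selecting such an item. If there is any edge, then $p<1/2$.

Choose a set of edges that touches every non-isolated vertex and is as small as possible. It is a disjoint union of stars. Among such sets, choose one that minimizes $\sum t^2$, where $t$ runs over the numbers of edges of the stars. The vertices now fall into four kinds of \emph{pieces}:
\begin{itemize}
\item isolated vertices;
\item single edges ($t=1$);
\item \emph{triangles}, which are stars with $t=2$ whose two leaves are adjacent;
\item \emph{proper stars}, which are all the other stars with $t\ge2$.
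\end{itemize}

Call a vertex \emph{outer} if it is a leaf of a proper star or any vertex of a triangle. Any two edges of a triangle can serve as its star, so any one of its vertices can be regarded as a leaf. The extremal choice has two consequences.
\begin{enumerate}[(i)]
\item Two outer vertices are adjacent only if they are in the same triangle. Otherwise, we could replace their two star edges by the single edge joining them.
\item A leaf of a star with $t\ge3$ is not adjacent to an endpoint of a single-edge piece. Otherwise, we could move the leaf to that piece, which changes $\sum t^2$ by $4-2t<0$.
\end{enumerate}

\emph{Step 2: Random selection.} Treat the pieces independently, as follows.
\begin{itemize}
\item For an isolated vertex, select an item in that test with probability $p$.
\item Select a single edge with probability $2p$.
\item In a proper star, select a uniformly random set of $\lfloor p(t+1)\rfloor$ or $\lceil p(t+1)\rceil$ of its edges, with mean size $p(t+1)$. This is possible because $1\le p(t+1)\le t$. The center is always hit, and each leaf is hit with probability $p(t+1)/t$.
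\item In a triangle, select two random edges with probability $3p-1$, and one random edge otherwise. Each vertex is hit with probability $p+1/3\ge3p/2$. Each pair of its vertices is hit with probability $2p-1/3\ge p$.
\end{itemize}
In each case, the expected cost is $p$ times the number of vertices in the piece, and each vertex is hit with probability at least $p$.

It remains to consider an item with two remaining tests. If they lie in one piece, or if one of them is the center of a proper star, then both are hit with probability at least $p$, by the list above and (i). Otherwise, by (i), one of them is an endpoint of a single-edge piece, and is hit with probability $2p$. By (ii), the other lies in a piece with $t\le2$, and is hit independently with probability at least $3p/2$. Both are then hit with probability at least $3p^2\ge p$.

\emph{Step 3: Fixing the size.} The total cost has mean at most $pM=\beta M+M^{2/3}$. There are at most $M$ pieces, and the cost of each takes at most two consecutive values, so the variance is at most $M/4$. By Chebyshev's inequality, the cost exceeds $\beta M+2M^{2/3}$ with probability at most $M^{-1/3}/4$. The outcomes within this budget therefore contribute at least $p-M^{-1/3}/4>\beta$ to the expected fraction of covered items. One of them covers at least $\beta N$ items.
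\end{proof}

To prove the theorem, we may assume $M=\Mb\le3K$. Apply Proposition~\ref{prop:cover} with $\beta=\max\{1/3,(N-L+1)/N\}$, and let $\mc G$ be the resulting set. Suppose that $|\mc G|\le K-1$. More than $N-L$ items are covered, so the decoder's output for $\mc G$ contains a covered item $j$. The set $\mc G\cup\{j\}$ is admissible and gives the same outcomes, so the decoder errs on it. Hence $K\le\beta M+2M^{2/3}$, and
\[
M\ \ge\ K/\beta-6(3K)^{2/3}\ \ge\ K/\beta-13K^{2/3}.
\]
This is the stated lower bound.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:list}}\label{sec:pflist}

From \eqref{eq:par}, $n\ge2KN/(N-L)>2K$. Hence $3K/2\le M\le2K<n$, and Lemma~\ref{lem:list} applies with $\ell=2$. The list has at most two members, so their supports involve at most $2Kb\le N-L$ items. The true vector $\ul u$ is $K$-sparse, so it is in the list. Since the loads are nonnegative, a block with zero total load has no defective item. The output is therefore correct.

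For the running time, note that the kernel of $\matH$ is a generalized Reed--Solomon code of length $n$ and dimension $k=n-M$. Compute any rational solution $\ul w$ of $\matH\ul w=\ul y$. The $K$-sparse solutions are the vectors $\ul w-\ul c$, where $\ul c$ is a codeword that agrees with $\ul w$ in at least $n-K$ positions. They are rational, because any $K$ columns of $\matH$ are independent.

The algorithm of Guruswami and Sudan \cite{GS} finds all codewords with more than $\sqrt{n(k-1)}$ agreements. It does so by solving a linear system of polynomial size and factoring a bivariate polynomial of polynomial degree. Over the rationals, both tasks take polynomial time \cite{Kaltofen}. The agreement condition holds because
\[
(n-K)^2=n\Bigl(n-2K+\frac{K^2}n\Bigr)\ \ge\ nk\ >\ n(k-1).
\]
In the sparse regime, $n/K\to2/(1-\alpha)$, and so $M/K\to2-(1-\alpha)/2=(3+\alpha)/2$.\hfill$\square$

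\subsection{Proof of Theorem~\ref{thm:any}}\label{sec:pfany}

A matrix permits uniform recovery by some decoder if and only if, for every $\ul y$, the supports of the admissible solutions of \eqref{eq:model} together contain at most $N-L$ items.

\subsubsection{Part (a)}
Let $M=K+\lceil K/\ell\rceil$, so that $(\ell+1)K\le\ell M$. If $M\ge N$, test the items individually. Otherwise, Lemma~\ref{lem:list} with $n=N$ leaves at most $\ell K\le N-L$ items in the supports of the solutions.

For the lower bound, suppose that $M\le K-1$, and let $\ul y=\sum_i\ul a_i$. Fix $j$. By Carath\'eodory's theorem for cones, $\ul y-\ul a_j$ is a nonnegative combination of at most $M$ of the other columns. So every item lies in the support of a nonnegative $K$-sparse solution, and no item can be output.

\subsubsection{Part (b)}
Suppose that $M<K+\lceil K/\ell\rceil$. Then $\ell M<(\ell+1)K$. Put $h=(\ell+1)K$, and note that $h>S$.

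For each $k\le h$, assign a \emph{type} to every set $\{j_1<\dots<j_k\}\subseteq[N]$. The type records two things:
\begin{itemize}
\item whether the set is the support of a kernel vector;
\item which labelings $\pi:[k]\to\{0,\dots,\ell\}$ are \emph{realized}, meaning that there are vectors with $\matA\ul x_0=\dots=\matA\ul x_\ell$ and $\supp(\ul x_i)=\{j_m:\pi(m)=i\}$ for each $i$.
\end{itemize}
The number of types is bounded in terms of $K$ and $S$. By Ramsey's theorem, if $N\ge N_0(K,S)$, there is a set $J$ of size $h$ in which any two subsets of equal size have the same type.

Split $J$ into $\ell+1$ sets of size $K$, and require $\ul x_i$ to be supported on the $i$th. The system $\matA\ul x_0=\dots=\matA\ul x_\ell$ has $h$ unknowns and $\ell M<h$ equations, so it has a nonzero solution. There are two cases.

Suppose first that the common value $\matA\ul x_i$ is zero. Then some subset of $J$ of size $k\in[1,K]$ is the support of a kernel vector. Hence every $k$-subset of $J$ is such a support. The $K$-sparse solutions for $\ul y=\ul0$ then cover $J$.

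Suppose instead that the common value is nonzero. Then each $\ul x_i$ has support size $k_i\in[1,K]$. Let $\pi$ be the labeling of the union of these supports. It is realized on every subset of $J$ of that size. Now relabel $J$, in increasing order, by the word obtained from $\pi$ by replacing one occurrence of each label $i$ with a run of $K-k_i+1$ copies of $i$. Each label is used exactly $K$ times, and each $j\in J$ belongs to a subset whose labels read $\pi$.

Consider the vector space of tuples $(\ul x'_0,\dots,\ul x'_\ell)$ with equal images under $\matA$, in which $\ul x'_i$ is supported on the positions labeled $i$. For each $j\in J$, this space has a member that is nonzero at $j$. A real vector space is not a finite union of proper subspaces, so one member is nonzero at every $j\in J$.

In both cases, the $K$-sparse solutions for a single $\ul y$ cover $h>N-L$ items, so uniform recovery is impossible.\hfill$\square$

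\section{Conclusions}\label{sec:concl}

For noiseless uniform recovery in the sparse regime, we have determined the number of linear tests that a convex decoder needs to find any fixed fraction of the non-defective items. Disjoint pools are asymptotically optimal up to one half of the population, and full recovery is asymptotically optimal from there on. An algebraic decoder crosses this barrier in polynomial time.

Several questions remain open. For boolean tests, we have not determined the constant for $\alpha>2/3$. The formula $1/(1-\alpha)$ cannot persist beyond $3/4$, because testing the rows and columns of a square array of equal blocks needs only about $2K/\sqrt{1-\alpha}$ tests. We also do not know whether $\Mc$ is exactly $2K+1$ for all $L>N/2$, or whether polynomial-time decoding can reach $(1+o(1))K$ tests. The additive and dilution noise of \cite{SM15} are not treated here.

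\appendix

\subsection{Proof of Lemma~\ref{lem:cl}}\label{app:cl}

(a) The case $j\in\mc G$ is clear, so let $j\notin\mc G$. Given $\ul x'$, the vector $\ul z=\ul x'-\ul x$ satisfies the condition in \eqref{eq:cl}. Given $\ul z$, take $\ul x'=\ul x+\epsilon\ul z$ for a small $\epsilon>0$.

(b) Monotonicity is immediate. Summing witnesses gives a kernel vector $\ul z$ that is nonnegative outside $\mc G$ and positive on $\cl(\mc G)\setminus\mc G$. If $\ul z'$ witnesses that an item $j\notin\cl(\mc G)$ lies in $\cl(\cl(\mc G))$, then $\ul z'+t\ul z$ witnesses $j\in\cl(\mc G)$ for large $t$, a contradiction. Hence $\cl$ is idempotent. If $j\notin\cl(\mc G)$ and $\ul a_j$ lay in the span of $\cl(\mc G)$, the corresponding linear relation would witness $j\in\cl(\cl(\mc G))$, which is impossible.

(c) The convex hull of the nonnegative $K$-sparse vectors is the nonnegative orthant. So every admissible $\mc R$ contains the orthant, and the orthant itself is admissible. Now apply (a).

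\subsection{Proof of Lemma~\ref{lem:sey} for Column Matroids}\label{app:sey}

Represent $\mc N$ by a real matrix. For each circuit $Q$, let $\ul z_Q$ be a kernel vector with support $Q$. Put $c=|C|$, and suppose that $D$ is a circuit of $\mc N/C$ with $|D|\ge c$. Some circuit of $\mc N$ consists of $D$ and a subset of $C$. By the maximality of $c$, the set $D$ is itself a circuit of $\mc N$, of size $c$. Since $D$ is also a circuit of $\mc N/C$, every kernel vector supported in $C\cup D$ is a combination of $\ul z_C$ and $\ul z_D$.

By connectivity, some circuit $Q$ meets both $C$ and $D$. Choose it so that $P=Q\setminus(C\cup D)$ is as small as possible. By the previous paragraph, $P$ is nonempty.

We claim that every kernel vector supported in $C\cup D\cup P$ is a combination of $\ul z_C$, $\ul z_D$ and $\ul z_Q$. If one is not, subtract a multiple of $\ul z_Q$ from it so that it vanishes at some element of $P$. It does not then vanish on all of $P$. Its support therefore contains a circuit $Q'$ with $\emptyset\ne Q'\cap P\ne P$. By the choice of $Q$, the circuit $Q'$ misses $C$ or $D$; by symmetry, say it misses $D$. Take $d\in Q\cap D$ and $q\in Q'\cap P$. Strong circuit elimination gives a circuit $Q''\subseteq(Q\cup Q')\setminus\{q\}$ that contains $d$. By the choice of $Q$ again, $Q''$ misses $C$. Since $Q'\setminus Q\subseteq C$, we get $Q''\subseteq Q\setminus\{q\}$. This contradicts the minimality of the circuit $Q$, and proves the claim.

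The circuit $Q$ meets $C$ but does not contain it. So the ratio $\ul z_Q(j)/\ul z_C(j)$ is not constant on $C$, and it takes some value $a$ at least once and at most $c/2$ times. Choose $a'$ in the same way for $D$, and put
\[
\ul w=\ul z_Q-a\,\ul z_C-a'\,\ul z_D .
\]
This vector vanishes somewhere on $C$ and somewhere on $D$. By the claim, every kernel vector supported in $\supp(\ul w)$ is then a multiple of $\ul w$. Thus $\supp(\ul w)$ is a circuit. Its size is at least $c/2+c/2+|P|>c$, a contradiction.

\subsection{Proof of Lemma~\ref{lem:list}}\label{app:list}

We use the following theorem \cite{BGM}. For a Reed--Solomon code of length $n$ and dimension $k$ whose evaluation points are independent indeterminates, no word has $\ell+1$ distinct codewords within Hamming distance $\ell(n-k)/(\ell+1)$. Up to a scaling of coordinates, the kernel of $\matH$ is such a code, with $n-k=M$. So, over the field $\mathbb Q(t_1,\dots,t_n)$, no $\ell+1$ distinct $K$-sparse vectors have the same image under $\matH$.

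Fix $K$-sets $T_0,\dots,T_\ell\subseteq[n]$. Let $\mathbf W$ be the matrix of the system $\matH\ul u_0=\dots=\matH\ul u_\ell$, in which $\ul u_i$ is supported on $T_i$. Let $\rho$ be its rank over $\mathbb Q(t_1,\dots,t_n)$. The solution space lies in the union of the subspaces $\{\ul u_i=\ul u_j\}$, $i\ne j$. Since the field is infinite, it lies in one of them. Appending the equations of that subspace to $\mathbf W$ therefore leaves the rank equal to $\rho$.

Choose a $\rho\times\rho$ minor of $\mathbf W$ that is a nonzero polynomial. At any real nodes where this minor does not vanish, $\mathbf W$ has rank $\rho$, and the enlarged matrix has rank at most $\rho$. So every real solution still has $\ul u_i=\ul u_j$.

Multiply these minors over the at most $2^{n(\ell+1)}$ choices of $T_0,\dots,T_\ell$, and multiply also by $\prod_{i<j}(t_i-t_j)$. Each minor has degree at most $\ell M^2$, so the product is a nonzero polynomial of degree $\Delta=2^{O(n\ell)}$. It is nonzero at some point of $\{1,\dots,\Delta+1\}^n$, and this point gives the required nodes.

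\end{document}
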